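# Globally Preferred Pareto Optima in Distributed Multiobjective Resource Allocation With Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article considers $N$ agents that share one divisible resource, each with $K$ strongly convex objectives and a private weighted $L_p$ preference index. The algorithm of Li and Ding minimizes the total preference index. Its limit is Pareto optimal for some weighting of the local objectives, but can be dominated in every network objective once the weighting is prescribed. We give a deterministic distributed algorithm that, for every prescribed positive weighting, converges to the set of globally most preferred Pareto optima, although this problem is nonconvex. Differentiability is not needed. The network may be any strongly connected digraph of labeled agents, with spanning trees built in advance. For fixed $K$, $p$ and conditioning, and with local computation not counted, accuracy $\varepsilon$ per agent is reached with $\min\{\sqrt N/\varepsilon,\ \varepsilon^{-(2-2/K)}\}$ bits per link, up to factors polylogarithmic in $N/\varepsilon$. The same messages determine the whole Pareto set to that accuracy. On cycle networks, with conditioning above a constant depending on $K$, the bound is optimal up to such factors, even for randomized algorithms and smooth objectives.

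**Index Terms**—Communication complexity, distributed algorithms, multiobjective optimization, optimization over the Pareto set, resource allocation.

## I. Introduction

A network that shares a resource is usually judged by several criteria. A group of microgrids, for instance, has a total generation cost and a total emission level, and each member has its own view of the tradeoff. A satisfactory allocation should be Pareto optimal for the network criteria. Among such allocations, it should be one that the members prefer most.

Distributed weighted-sum methods, such as [1] and [2], seek Pareto optima for weights supplied in advance. Li and Ding [3] removed the need for such weights in the multiobjective resource allocation problem (MRAP). Their agents construct weighted $L_p$ preference indices online. Their Theorem 1 establishes asymptotic convergence to the minimizer of the total index, for twice differentiable strongly convex objectives on connected undirected graphs. A predefined-time version is given in [4]. Local constraints and event-triggered communication are added in [5], and directed graphs with uncertainty are treated in [6].

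The target in [3]–[5] is the minimizer of the total index over all feasible allocations. As formulated in [3], this point is Pareto optimal for network objectives formed with *some* weighting of the agents, which depends on the preferences. In applications the weighting is often given: total emission is a plain sum. In that case the target can exceed an achievable allocation in every network objective, by an arbitrarily large factor (Section V).

For a prescribed weighting, the index must be minimized over the Pareto set. This is the nonconvex problem of optimization over the efficient set [7]. Recent centralized methods provide stationarity guarantees [8], [9], but the MRAP can have nonglobal local minima. Solving one weighted-sum problem at each point of an $\varepsilon$-grid gives a global guarantee, at the cost of order $\varepsilon^{-(K-1)}$ network-wide solves. We know of no earlier result that determines the communication required by this problem.

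This article extends the guarantee of [3] from some weighting to every weighting. For strongly convex objectives and labeled agents on a strongly connected digraph, Theorem 1 gives convergence to the globally most preferred Pareto optima. The limit agrees with that of [3] whenever the latter is Pareto optimal. For fixed $K$, $p$ and conditioning, and excluding the construction of spanning trees, the number of bits per link is

$$T(N,\varepsilon)=\min\{\sqrt N/\varepsilon,\ \varepsilon^{-(2-2/K)}\}\tag{1}$$

up to factors polylogarithmic in $N/\varepsilon$. Thus the exponent of $1/\varepsilon$ is below two for any number of objectives. Theorem 2 shows that (1) is optimal on cycles, up to such factors, once the conditioning exceeds a constant depending on $K$. As in [10], local computation is free in both results.

Several tools come from other areas. The algorithm represents allocations as halfspace queries on marginal costs, which relates the MRAP to maximum halfspace discrepancy [11]. Compression by merging and halving is taken from [12] and [13], and its size-sensitive analysis follows the idea of relative approximations [14]. Splitting a query into a coarse part and a small difference goes back to discrepancy theory [15]. Communication bounds for such summaries are studied in [16]. The lower bound uses the gap problem of [17] and orthogonal ridge functions, in the spirit of the entropy bounds in [18]. The contributions here are the reduction of the constrained MRAP to such summaries and the construction of hard instances from $L_p$ preferences.

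Section II states the problem. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Examples and conclusions follow in Sections V and VI.

*Notations:* The probability simplex in $\mathbb R^K$ is $\Delta$. For a positive integer $n$, let $\Delta_n=\{\theta\in\Delta:n\theta\in\mathbb Z^K\}$ and $\Lambda_n=[-1,1]\cap n^{-1}\mathbb Z$. Then $|\Delta_n|\le(n+1)^{K-1}$, and each point of $\Delta$ is within $\ell_1$ distance $K/n$ of $\Delta_n$. Entrywise rounding down to a multiple of $1/n$ is written $\lfloor\cdot\rfloor_n$. Logarithms are natural unless a base is shown.

## II. Preliminaries and Problem Formulation

### A. Graph Theory and Communication Model

The agents are the vertices of a digraph whose links carry bits. Local computations are exact, and each agent outputs only its own decision. The cost of an algorithm is the largest number of bits carried by one link.

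A strongly connected digraph has a spanning tree directed toward any chosen root and another directed away from it. Agents with distinct labels can find such trees, and the number $N$, by flooding their lists of in-neighbors. This setup is independent of the objectives and is not counted. One pass along each tree gives all agents the sum of $N$ local numbers in $\Lambda_n$, using $O(\log(nN))$ bits per link. We call this a *network sum*.

### B. Preliminary Lemmas

**Lemma 1 (Hoeffding and Bernstein inequalities [19]):** Let $\zeta_1,\dots,\zeta_J$ be independent with mean zero.

1. If $\zeta_t=\pm\delta_t$ and $\ell>0$, then $|\sum_t\zeta_t|>(2\ell\sum_t\delta_t^2)^{1/2}$ has probability at most $2e^{-\ell}$.
2. If $|\zeta_t|\le b$, the total variance is at most $\sigma^2$, and $\beta\ge1$, then $|\sum_t\zeta_t|>2(\sigma+b)\beta$ has probability at most $2e^{-\beta}$.

**Lemma 2 ([17], [20]):** Two players hold $\alpha,\alpha'\in\{0,\dots,m\}^J$, with $m\ge2$. They are promised that $\|\alpha-\alpha'\|_\infty$ is either at most $1$ or equal to $m$. Deciding which holds, with a fixed error probability below $1/4$, requires $\Omega(J/m^2)-O(\log(Jm))$ bits in the worst case, even with shared randomness.

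The bound $\Omega(J/m^2)$ is from [17]. The subtracted term accounts for shared randomness through [20].

### C. Problem Formulation

Let $N,K\ge2$ and $1\le p<\infty$. Agent $i$ knows its demand $d_i$, its objectives $C_i^k:\mathbb R\to\mathbb R$, and prescribed numbers $\varpi_i^k>0$, for $k=1,\dots,K$. An allocation $x\in\mathbb R^N$ is feasible if

$$\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i.\tag{2}$$

Put $F_i^k=\varpi_i^kC_i^k$. The network objectives are $\mathbb C^k(x)=\sum_iF_i^k(x_i)$.

**Definition 1:** A feasible $x$ is Pareto optimal if no feasible $x'$ has $\mathbb C^k(x')\le\mathbb C^k(x)$ for all $k$, with one inequality strict. The set of these points is $\mathcal P$.

The preferences are those of [3]. Let $\bar x^k$ minimize $\sum_iC_i^k(x_i)$ subject to (2), and set

$$S_i=\sum_{k=1}^K|C_i^k(\bar x_i^k)|,\qquad\omega_i^k=\frac{|C_i^k(\bar x_i^k)|}{S_i}.\tag{3}$$

With $A_i^k(s)=C_i^k(s)-\min C_i^k$, the local and total preference indices are

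$$u_i(s)=\Big[\sum_{k=1}^K\omega_i^kA_i^k(s)^p\Big]^{1/p},\qquad U(x)=\sum_{i=1}^Nu_i(x_i).\tag{4}$$

**Assumption 1:** Every $C_i^k$ is strongly convex, and $S_i>0$, so that (3) is defined.

**Assumption 2:** The digraph is strongly connected, and the agents have distinct labels.

The MRAP is to attain

$$U^*=\min_{x\in\mathcal P}U(x).\tag{5}$$

Its solution set is denoted by $\mathcal X^*$.

**Remark 1:** The limit in [3, Theorem 1] is the unique minimizer $x^\circ$ of $U$ subject to (2). If $x^\circ\in\mathcal P$, then $\mathcal X^*=\{x^\circ\}$. For differentiable objectives and positive $\omega_i^k$, this holds for the particular weighting $\varpi_i^k=\omega_i^k(A_i^k/u_i)^{p-1}$, evaluated at $x_i^\circ$, with $\varpi_i^k=1$ where $A_i^k(x_i^\circ)=0$. Indeed, $\sum_k\nabla F_i^k(x_i^\circ)=\nabla u_i(x_i^\circ)$ is then independent of $i$, so $x^\circ$ minimizes $\sum_k\mathbb C^k$ subject to (2). Hence (5) contains the problem solved in [3].

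Accuracy can be measured only after units are fixed. Let $I_i=[d_i-\frac12,d_i+\frac12]$ and $I=\prod_iI_i$.

**Definition 2:** An instance is *$\kappa$-normalized*, with conditioning $\kappa\ge1$, if:

1. $I$ contains $\mathcal P$ and every $\bar x^k$;
2. the right derivatives of $C_i^k$ and $F_i^k$ lie in $[-1,1]$ on $I_i$;
3. $C_i^k$ and $F_i^k$ are $1/\kappa$-strongly convex, and $S_i\ge1/\kappa$.

Lemma 3 shows that normalization loses no generality. In a normalized instance, strong convexity gives $0\le A_i^k\le\kappa/2$ on $I_i$. Moreover, (4) defines a convex function that is $1$-Lipschitz on $I_i$, for any weights in $\Delta$.

**Definition 3:** A point $x\in I$ is an *$\varepsilon$-solution* of a normalized instance if some $x'\in\mathcal P$ satisfies

$$\|x-x'\|_1\le N\varepsilon,\qquad U(x')\le U^*+N\varepsilon.$$

In particular, an $\varepsilon$-solution has $|U(x)-U^*|\le2N\varepsilon$.

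## III. Distributed Algorithms and Convergence Analysis

We begin with the structure of the Pareto set. For $\theta\in\Delta$, let $x(\theta)$ be the unique minimizer of $\sum_k\theta_k\mathbb C^k$ subject to (2).

**Lemma 3:** Under Assumption 1, $\mathcal P=\{x(\theta):\theta\in\Delta\}$. A common change of units, determined by three maxima of locally known numbers, makes the instance $\kappa$-normalized for some $\kappa$.

*Proof:* A unique minimizer of a weighted sum is Pareto optimal, and every Pareto optimum of a convex problem minimizes a weighted sum [21]. This proves the first claim.

Let $G>0$ bound the absolute right derivatives of all $C_i^k$ and $F_i^k$ at $d_i$. Let $\mu$ be a common strong convexity modulus. Take $x=x(\theta)$ or $x=\bar x^k$, with multiplier $\lambda$. Strong monotonicity of subgradients gives

$$(\lambda-G_i)(x_i-d_i)\ge\mu(x_i-d_i)^2$$

for some $|G_i|\le G$. If $x\ne d$, then $x_i-d_i$ takes both signs, so $|\lambda|\le G$. Therefore $|x_i-d_i|\le2G/\mu$.

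Put $W=4G/\mu$, and let $G'$ bound the same derivatives on $[d_i-W/2,d_i+W/2]$. Measure the resource in units of $W$ and costs in units of $WG'$. The first two conditions of Definition 2 then hold, and the third holds for large $\kappa$. The weights (3) are unchanged, so (5) is only rescaled. The three maxima are $G$, $1/\mu$ and $G'$, each of which may be rounded up to an integer. ∎

For the rest of this section the instance is $\kappa$-normalized. Write $F_i=(F_i^1,\dots,F_i^K)^T$, and let $g_i$ be its right derivative. For $z=(\theta,\lambda)\in\Delta\times\mathbb R$, define the local response and the mean imbalance by

$$\xi_i(z)=\arg\min_{s\in I_i}\{\theta^TF_i(s)-\lambda s\},\qquad X(z)=\frac1N\sum_i(\xi_i(z)-d_i).$$

**Lemma 4:** Each $\xi_i$ is nondecreasing in $\lambda$. It equals the left endpoint of $I_i$ for $\lambda\le-1$ and the right endpoint for $\lambda\ge1$. If $\|\theta-\theta'\|_1\le\delta$, then

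$$\xi_i(\theta,\lambda-\delta)\le\xi_i(\theta',\lambda)\le\xi_i(\theta,\lambda+\delta).\tag{6}$$

Furthermore,

$$|\xi_i(z)-\xi_i(z')|\le\kappa\|z-z'\|_1,\tag{7}$$

$$\|\xi(\theta,\lambda)-x(\theta)\|_1=N|X(\theta,\lambda)|,\tag{8}$$

$$\|x(\theta)-x(\theta')\|_1\le2\kappa N\|\theta-\theta'\|_1.\tag{9}$$

*Proof:* For $s'>s$ we have $\theta^Tg_i(s')-\theta^Tg_i(s)\ge(s'-s)/\kappa$. Hence

$$\xi_i(z)=d_i-\tfrac12+\operatorname{length}\{s\in I_i:\theta^Tg_i(s)\le\lambda\},\tag{10}$$

and this expression is nondecreasing and $\kappa$-Lipschitz in $\lambda$. Since $\|g_i\|_\infty\le1$, the endpoint values and (6) follow. Together these facts give (7).

By continuity, $X(\theta,\lambda_0)=0$ for some $\lambda_0$. Then $\xi(\theta,\lambda_0)$ minimizes the weighted sum over the feasible points of $I$, so it equals $x(\theta)$. All entries of $\xi(\theta,\lambda)-\xi(\theta,\lambda_0)$ have the same sign, which proves (8). By (7) and (8), $\xi(\theta',\lambda_0)$ is within $\kappa N\|\theta-\theta'\|_1$ of both $x(\theta)$ and $x(\theta')$. This proves (9). ∎

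The basic subroutine is a *price search of resolution $\nu$* for a given $\theta$. It uses bisection to find the least $\lambda\in\Lambda_\nu$ with

$$\frac1N\sum_i\lfloor\xi_i(\theta,\lambda)-d_i\rfloor_\nu>-\frac1\nu.$$

The left side is monotone, and $\lambda=1$ qualifies. At the returned price, $X>-1/\nu$. Either $\lambda=-1$, where $X<0$, or $X(\theta,\lambda-1/\nu)<0$. By (7),

$$|X(\theta,\lambda)|\le\kappa/\nu.\tag{11}$$

The cost is $O(\log^2(\nu N))$ bits per link. The search, (8) and (11) also apply with $C_i^k$ and $\bar x^k$ in place of $\theta^TF_i$ and $x(\theta)$.

The algorithm has one integer parameter $n\ge K$ and four steps. All ties are broken by a common fixed rule.

**Step 1 (Preference formulation).** For each $k$, run a price search of resolution $Nn^{\lceil p\rceil}$ with the costs $C_i^k$. Agent $i$ substitutes its responses for $\bar x_i^k$ in (3) to obtain $\tilde\omega_i$, using uniform weights if the denominator vanishes. Let $\tilde u_i$ be (4) with these weights, and write

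$$V(z)=\frac1N\sum_i[\tilde u_i(\xi_i(z))-\tilde u_i(d_i)].$$

**Step 2 (Anchors).** Let $q=\max\{1,\lfloor n^{1/(K-1)}\rfloor-1\}$. Then

$$|\Delta_q|\le n,\qquad\tfrac13n^{1/(K-1)}\le q\le n.\tag{12}$$

For each $\theta'\in\Delta_q$, a price search of resolution $n$ gives an *anchor* $z'=(\theta',\lambda')$. One more network sum gives a number $\tilde V(z')$ within $1/n$ of $V(z')$.

**Step 3 (Summary).** Let $s_{i,c}=d_i-\frac12+c/n$. Agent $i$ lists the $n$ *atoms* $(\gamma_{i,c},w_{i,c})\in\Lambda_n^{K+1}$, for $c=1,\dots,n$, where

$$\gamma_{i,c}=\lfloor g_i(s_{i,c-1})\rfloor_n,\qquad w_{i,c}=\big\lfloor n[\tilde u_i(s_{i,c})-\tilde u_i(s_{i,c-1})]\big\rfloor_n.$$

By convexity, every entry is nondecreasing in $c$. This list is a *block of level $0$*.

For an atom $a=(\gamma,w)$, put $\chi_z(a)=1$ if $\theta^T\gamma\le\lambda$, and $\chi_z(a)=0$ otherwise. Let $\mathcal F$ consist of the functions

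$$f^1_{z,z'}=\chi_z-\chi_{z'},\qquad f^2_{z,z'}=wf^1_{z,z'},\qquad f^0_{z,z'}=|f^1_{z,z'}|,$$

for all $z\in\Delta_n\times\Lambda_n$ and all anchors $z'$. Every agent knows $\mathcal F$. Put $\ell=\log(4|\mathcal F|)=O(K\log n)$.

To *merge* two blocks of level $j$, concatenate them as $a_1,\dots,a_{2n}$, and put $\delta_t(f)=f(a_{2t-1})-f(a_{2t})$. Choose signs $\sigma_t$ such that

$$\Big|\sum_{t=1}^n\sigma_t\delta_t(f)\Big|\le\Big(2\ell\sum_{t=1}^n\delta_t(f)^2\Big)^{1/2}\quad\text{for all }f\in\mathcal F.\tag{13}$$

Such signs exist by Lemma 1 and a union bound, so a deterministic local search finds them. Keep $a_{2t-1}$ if $\sigma_t=1$, and $a_{2t}$ otherwise. The $n$ retained atoms, in order, form a block of level $j+1$.

Each agent collects its own block and those of its children in the inward tree. It merges blocks of equal level until all levels differ, and forwards the result. A block of level $j$ represents $2^j$ agents, so a message has at most $L+1$ blocks, where $L=\lfloor\log_2N\rfloor$. The root broadcasts its final blocks. Writing $j(B)$ for the level of block $B$, all agents can now evaluate

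$$E(f)=\sum_B\frac{2^{j(B)}}{Nn}\sum_{a\in B}f(a).\tag{14}$$

**Step 4 (Compromise).** This step needs no communication. For each $\theta\in\Delta_n$, select an anchor $z'$ with $\|\theta-\theta'\|_1\le K/q$. Among the points $z=(\theta,\lambda)$ with $\lambda\in\Lambda_n$ and $|\lambda-\lambda'|\le2K/q$, choose one that minimizes $|E(f^1_{z,z'})|$. Set

$$\hat x(\theta)=\xi(z),\qquad\hat\Phi(\theta)=\tilde V(z')+E(f^2_{z,z'}).$$

Let $\hat\theta$ minimize $\hat\Phi$ on $\Delta_n$. Agent $i$ outputs $\hat x_i(\hat\theta)$.

We now bound the errors. The quantity estimated by $\hat\Phi$ is

$$\Phi(\theta)=[U(x(\theta))-U(d)]/N.$$

**Lemma 5:** For every $z=(\theta,\lambda)$,

$$|V(z)-\Phi(\theta)|\le|X(z)|+2K\kappa^3/n.$$

*Proof:* By (8) and (11), each response in Step 1 is within $\kappa n^{-p}$ of $\bar x_i^k$. Hence the vector $(|C_i^k(\bar x_i^k)|)_k$ is obtained with $\ell_1$ error at most $K\kappa n^{-p}$. Normalizing it multiplies the error by at most $2/S_i$, and this remains true when the computed vector is zero. Thus $\|\tilde\omega_i-\omega_i\|_1\le2K\kappa^2n^{-p}$. On $I_i$,

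$$|\tilde u_i-u_i|\le|\tilde u_i^p-u_i^p|^{1/p}\le\frac\kappa2\cdot\frac{(2K\kappa^2)^{1/p}}n\le\frac{K\kappa^3}n.$$

The claim follows from (8), since $u_i$ is $1$-Lipschitz. ∎

The next lemma is the main estimate. The summary has to recover only the difference between a query and a nearby anchor, and few atoms contribute to that difference. Define

$$r_n=\min\{\sqrt N/n,\ n^{-K/(2K-2)}\},$$

and note that $r_n\ge1/n$.

**Lemma 6:** There is a number $\eta=O(K\kappa r_n\log^3(nN))$, with an absolute implied constant, such that

$$|E(f^1_{z,z'})-X(z)+X(z')|\le\eta,\qquad|E(f^2_{z,z'})-V(z)+V(z')|\le\eta$$

whenever $z\in\Delta_n\times\Lambda_n$, $z'$ is an anchor, and $\|z-z'\|_1\le3K/q$.

*Proof:* We omit the subscripts $z,z'$. Let $E_j$ be (14) for the blocks obtained by performing only the merges whose output has level at most $j$. Then $E_0$ is the mean over all $Nn$ original atoms, and $E_L=E$.

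*Discretization.* The atoms of agent $i$ with $\chi_z=1$ are its first $c$ atoms, for some $c$. If $c<n$, then $\theta^Tg_i(s_{i,c})>\lambda$, so (10) gives $\xi_i(z)\le s_{i,c}$. If $c\ge1$, then $\theta^Tg_i(s_{i,c-1})\le\lambda+1/n$, so (10) and (7) give $\xi_i(z)\ge s_{i,c}-(1+\kappa)/n$. The two bounds are trivial for $c=n$ and $c=0$, respectively. Hence

$$|\xi_i(z)-s_{i,c}|\le2\kappa/n.\tag{15}$$

Also, $n^{-1}\sum_{c'\le c}w_{i,c'}$ is within $1/n$ of $\tilde u_i(s_{i,c})-\tilde u_i(s_{i,0})$. Applying these facts to $z$ and $z'$ gives

$$|E_0(f^1)-X(z)+X(z')|\le\frac{4\kappa}n,\qquad|E_0(f^2)-V(z)+V(z')|\le\frac{6\kappa}n.\tag{16}$$

From (7) and (15) we also obtain

$$E_0(f^0)\le3K\kappa/q+4\kappa/n\le5K\kappa/q.\tag{17}$$

*First bound on the merging error.* Let $f\in\{f^0,f^1,f^2\}$. Merging two blocks of level $j$ changes (14) by $2^j(Nn)^{-1}\sum_t\sigma_t\delta_t(f)$. There are at most $N/2^{j+1}$ such merges. Since $|f|\le f^0\in\{0,1\}$,

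$$\delta_t(f)^2\le2[f^0(a_{2t-1})+f^0(a_{2t})].$$

The sum of $\sum_t\delta_t(f)^2$ over these merges is therefore at most $2^{1-j}NnE_j(f^0)$. By (13) and the Cauchy–Schwarz inequality,

$$|E_{j+1}(f)-E_j(f)|\le\sqrt{2\ell E_j(f^0)/n}.\tag{18}$$

Taking $f=f^0$ gives $\sqrt{E_{j+1}(f^0)}\le\sqrt{E_j(f^0)}+\sqrt{\ell/(2n)}$. Sum (18) over $j<L$ and use (17) and (12):

$$|E(f)-E_0(f)|\le L\sqrt{\frac{2\ell E_0(f^0)}n}+\frac{L^2\ell}{2n}\le L\sqrt{30K\kappa\ell}\;n^{-K/(2K-2)}+\frac{L^2\ell}{2n}.\tag{19}$$

*Second bound on the merging error.* In every concatenated list, the surviving atoms of one agent are consecutive and in their original order. On them, $f^1$ is plus or minus the indicator of a consecutive run, and $w$ is monotone with values in $[-1,1]$. Thus $f\in\{f^1,f^2\}$ has variation at most $4$ on these atoms, including jumps from and to zero at the two ends.

The whole list has variation at most $4N$. Since $|\delta_t(f)|\le2$, every merge has $\sum_t\delta_t(f)^2\le8N$. By (13), each level contributes at most $2\sqrt{\ell N}/n$, so

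$$|E(f)-E_0(f)|\le2L\sqrt{\ell N}/n.\tag{20}$$

Adding (16) to the smaller of (19) and (20) proves the lemma. ∎

These estimates yield the main result.

**Theorem 1:** Let Assumptions 1 and 2 hold, let $\varpi$ be any positive weighting, and let the instance be $\kappa$-normalized. For $n\ge K$, Steps 1–4 send $O(K(n+p^2)\log^2(nN))$ bits per link. For an absolute constant $c$ and

$$\varepsilon_n=cK\kappa^3\min\{\sqrt N/n,\ n^{-K/(2K-2)}\}\log^3(nN),$$

the following statements hold.

1. The output is an $\varepsilon_n$-solution of (5).
2. The $\ell_1$ Hausdorff distance between $\{\hat x(\theta):\theta\in\Delta_n\}$ and $\mathcal P$ is at most $N\varepsilon_n$.
3. As $n\to\infty$, the distance from the output to $\mathcal X^*$ tends to zero. In particular, the output converges to $x^\circ$ whenever $x^\circ\in\mathcal P$.

Consequently, for fixed $K$, $p$ and $\kappa$, and any $0<\varepsilon\le1/2$, an $\varepsilon$-solution is found deterministically with $O(T(N,\varepsilon)\log^8(N/\varepsilon))$ bits per link.

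*Proof:* Steps 1, 2 and 3 cost $O(Kp^2\log^2(nN))$, $O(n\log^2(nN))$ and $O(Kn\log n\log N)$ bits per link, respectively.

Fix $\theta\in\Delta_n$ and its anchor $z'$. By (6) and continuity, some $\lambda_0$ within $K/q$ of $\lambda'$ satisfies $X(\theta,\lambda_0)=X(z')$. Projecting $\lambda_0$ onto $[-1,1]$ preserves both properties. Rounding it to $\Lambda_n$ gives a candidate in Step 4 whose imbalance is within $\kappa/n$ of $X(z')$.

Lemma 6 applies to every candidate. The chosen point $z$ therefore has $|E(f^1_{z,z'})|\le\eta+\kappa/n$. Applying Lemma 6 again, together with (11) and (8), gives

$$\frac1N\|\hat x(\theta)-x(\theta)\|_1=|X(z)|\le2\eta+\frac{2\kappa}n.\tag{21}$$

By Lemmas 5 and 6,

$$|\hat\Phi(\theta)-\Phi(\theta)|\le\frac1n+\eta+|X(z)|+\frac{2K\kappa^3}n\le3\eta+\frac{4K\kappa^3}n.$$

By (9), $\Phi$ is $2\kappa$-Lipschitz. Since $\hat\theta$ minimizes $\hat\Phi$ on $\Delta_n$,

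$$\Phi(\hat\theta)\le\min_\Delta\Phi+\frac{2K\kappa}n+6\eta+\frac{8K\kappa^3}n.\tag{22}$$

Lemma 3, (21) and (22) prove statement 1, with $x'=x(\hat\theta)$. Statement 2 follows from (21) and (9).

The set $\mathcal P$ is compact by (9), $U$ is continuous, and $\varepsilon_n\to0$. Hence every accumulation point of the outputs, which lie in the compact set $I$, belongs to $\mathcal X^*$. With Remark 1, this proves statement 3.

Finally, take $n=\lceil c'T(N,\varepsilon)\log^6(N/\varepsilon)\rceil$ with $c'\ge K$. Both terms of $r_n$ decay at least as fast as $n^{-1/2}$, so $r_n\le\varepsilon/(\sqrt{c'}\log^3(N/\varepsilon))$. Also, $\log(nN)=O(\log c'+\log(N/\varepsilon))$. Thus $\varepsilon_n\le\varepsilon$ when $c'$ is large in terms of $K$ and $\kappa$. ∎

**Remark 2:** Steps 1–4 do not use $\kappa$, so running them for $n=K,2K,4K,\dots$ gives convergence without knowledge of the conditioning. Feasibility can also be refined cheaply. One more price search at $\hat\theta$, of resolution $\nu$, brings the output within $\ell_1$ distance $N\kappa/\nu$ of the exact Pareto optimum $x(\hat\theta)$. It costs $O(\log^2(\nu N))$ bits per link.

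**Remark 3:** Compared with [3, Theorem 1], Theorem 1 allows every weighting, nonsmooth objectives and directed graphs, and it bounds the communication. In exchange, it uses labels and spanning trees, and its local searches involve $n^{O(K)}$ grid points. The messages contain sampled marginal costs, and no formal privacy guarantee is claimed. When the weighting may be left unspecified, the simpler dynamics of [3]–[5] suffice.

## IV. Communication Lower Bound

The lower bound needs two constructions. The first realizes a prescribed function of one linear form in $\theta$ as the preference of four agents. The second encodes a long vector in a sum of such functions.

Throughout this section, $d_i=0$ and $\varpi_i^k=1$. An *idle* agent has $C_i^k(s)=1+s^2/2$ for all $k$. For $e\in[0,1]^{K-1}$ with $e_1=1$, put

$$v=(2e_1-1,\dots,2e_{K-1}-1,-1)^T,\qquad t_e(\theta)=\theta^Tv\in[-1,1].$$

Define $b$ on $[-1,1]$ by $b(0)=0$ and

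$$b'(t)=(1+t)\max\{1-t,1/K\}-(1-t)\max\{1+t,1/K\}.$$

The function $b'$ is odd, vanishes on $[0,1-1/K]$, and is positive beyond it. Hence $b\ge0$, and $b(t)=0$ for $|t|\le1-1/K$.

**Lemma 7:** Let $e$ be as above, let $f\in C^1[-1,1]$ satisfy $|f'|\le1/K$, and let $\varepsilon>0$. There is a group of four agents whose objectives are $C^2$, with second derivatives in $[1/3,2K]$ and derivatives at zero in $[-1,1]$, that has the following properties in any network of such groups and idle agents.

1. All weights (3) are positive, $S_i\ge1$, and $|x_i(\theta)|\le3$ for all $\theta$. The weights of a group do not depend on the other groups.
2. Idle agents contribute zero to $U(x(\theta))$. For every $\theta\in\Delta$, the contribution of the group is within $\varepsilon$ of
$$\Gamma+2b(t_e(\theta))+2f(t_e(\theta)),$$
where $\Gamma=O(K+|f(0)|)$ depends only on $e$ and $f$.

*Proof:* Define $\psi_\pm$ by $\psi_\pm(0)=0$ and

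$$\psi_\pm'(t)=\max\{1\mp t,1/K\}\pm f'(t)/2\qquad(|t|\le1),$$

and extend $\psi_\pm'$ continuously by constants to $\mathbb R$. Then $1/(2K)\le\psi_\pm'\le3$. For positive vectors $\omega_\pm\in\Delta$, chosen below, set

$$C_\pm^k(s)=\omega_\pm^k+\int_{\psi_\pm(v_k)}^s\big(\psi_\pm^{-1}(r)-v_k\big)\,dr.$$

The four agents have objectives $C_+^k(s)$, $C_-^k(s)$, $C_+^k(-s)$ and $C_-^k(-s)$. The derivative bounds are immediate.

Their $\theta$-weighted costs have unconstrained minimizers $\psi_+(t)$, $\psi_-(t)$, $-\psi_+(t)$ and $-\psi_-(t)$, where $t=t_e(\theta)$. These sum to zero, and an idle agent has minimizer zero. The unconstrained minimizers are therefore feasible and form $x(\theta)$.

At the $k$th vertex of $\Delta$ we have $x(\theta)=\bar x^k$, and the $k$th objective of each group member takes the value $\omega_\pm^k$. Thus (3) returns exactly the weights $\omega_\pm$, with $S_i=1$. An idle agent has $S_i=K$, uniform weights and $u_i(0)=0$.

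The gap functions $A_\pm^k$ do not depend on $\omega_\pm$. Let $\omega_+$ approach the $K$th vertex and $\omega_-$ the first. The indices then converge to $A_+^K$ and $A_-^1$, uniformly on $[-3,3]$. Choose positive weights for which both errors are at most $\varepsilon/4$. Since $v_K=-1$ and $v_1=1$,

$$\frac d{dt}\big[A_+^K(\psi_+(t))+A_-^1(\psi_-(t))\big]=(t+1)\psi_+'(t)+(t-1)\psi_-'(t)=b'(t)+f'(t).$$

The two reflected agents contribute the same amount. The claim follows with $\Gamma=2[A_+^K(0)+A_-^1(0)-f(0)]$. ∎

For the second construction, let $H=200K^3$. Take positive integers $R$ and $M\le R^{K-2}$ such that $Q=MR\ge100$, and let $J=\lfloor Q/100\rfloor$. Fix a set $\mathcal D$ of $M$ distinct vectors

$$e=(1,l_2/R,\dots,l_{K-1}/R)^T,\qquad l_k\in\{1,\dots,R\}.$$

Let $Y_1,\dots,Y_J\in\mathbb R^{K-1}$ be random, with all coordinates independent and of density $(1-\cos y)/(\pi y^2)$. The characteristic function of this density is $\max\{1-|\zeta|,0\}$. For $\alpha\in\mathbb R^J$, define

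$$G_{e,\alpha}(\tau)=\sum_{j=1}^J\frac{\alpha_j}R\sum_{r=R}^{2R-1}\cos\big(r(\tau-e^TY_j)\big),\qquad D_\alpha(y)=\frac1M\sum_{e\in\mathcal D}G_{e,\alpha}(e^Ty).$$

**Lemma 8:** Let $\beta=\lceil c_1\log Q\rceil$, where $c_1$ is large in terms of $K$. For each fixed $\alpha$, the following hold together with probability at least $0.95$.

1. $|G_{e,\alpha}'(\tau)|\le7\beta R\sqrt M\|\alpha\|_\infty$ for all $e\in\mathcal D$ and $|\tau|\le H$.
2. $|D_\alpha(y)|\le5\beta\|\alpha\|_\infty$ whenever $\|y\|_\infty\le H$.
3. $|D_\alpha(y)|\ge\|\alpha\|_\infty/2$ for some $y$ with $\|y\|_\infty\le100K$.

*Proof:* We may assume $\|\alpha\|_\infty=1$. Each of the $Q$ frequencies $re$ has sup norm at least one, as does the sum of any two. The same holds for the difference of two distinct frequencies: different values of $r$ separate the first coordinates, and for equal $r$ another coordinate differs by at least $r/R$. The characteristic function of $Y_j$ vanishes at all these vectors.

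It follows that, for fixed $y$ and $j$, the variables $\cos(re^T(y-Y_j))$ are centered and uncorrelated, with variance $1/2$. The same is true of $\sin(r(\tau-e^TY_j))$ for fixed $e$, $\tau$ and $j$. Consequently:

- $D_\alpha(y)$ is a sum of $J$ independent centered terms bounded by $1$, with total variance at most $J/(2Q)\le1/200$.
- $G_{e,\alpha}'(\tau)$ is a sum of $J$ independent centered terms bounded by $2R$, with total variance at most $2RJ\le R^2M$.

By Lemma 1, their absolute values exceed $4\beta$ and $6\beta R\sqrt M$, respectively, with probability at most $2e^{-\beta}$ each.

The two functions have Lipschitz constants at most $2KRJ$ (in the sup norm) and $4R^2J$. Hence deterministic nets with $Q^{O(K)}$ points in total determine all their values on the stated domains to within $1$. For large $c_1$, a union bound shows that statements 1 and 2 hold together with probability at least $0.99$.

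For statement 3, pick $j$ with $|\alpha_j|=1$. Given $Y_j$, the variable $D_\alpha(Y_j)-\alpha_j$ is centered with variance at most $1/200$. By Chebyshev's inequality, its absolute value exceeds $1/2$ with probability at most $0.02$. The density is at most $2/(\pi y^2)$, so $\|Y_j\|_\infty>100K$ has probability at most $4/(100\pi)<0.02$. Taking $y=Y_j$ finishes the proof. ∎

**Theorem 2:** For each $K\ge2$, put $\kappa_K=6(6K+1)$. There are $c_K,\varepsilon_K>0$ such that the following holds for all $1\le p<\infty$, $N\ge12$ and $0<\varepsilon\le\varepsilon_K$. Split the agents of any graph into two parts, each of size at least $N/3$. Suppose that an algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every $\kappa_K$-normalized instance. Then, in the worst case, it exchanges at least

$$c_K\,T(N,\varepsilon)/\log^4(1/\varepsilon)$$

bits between the parts. On a cycle, some link must therefore carry at least a quarter of this number.

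The bound holds even if the agents know the graph and share randomness. It also holds if the instances are restricted to $\varpi_i^k=1$, positive weights (3), and $C^2$ objectives with second derivatives at most $2$.

*Proof:* Implied constants in this proof depend only on $K$. We work in the units of Lemma 7, where all slopes on $[-3,3]$ have absolute value at most $6K+1$. Dividing the resource by $6$ and the costs by $\kappa_K$ gives a $\kappa_K$-normalized instance of the restricted type. In the original units, an $\varepsilon$-solution satisfies

$$|U(x)-U^*|\le2\kappa_KN\varepsilon.\tag{23}$$

*Parameters.* For a constant $c_2\in(0,1]$ fixed below, let

$$Z=\frac{c_2}{\varepsilon\log(1/\varepsilon)},\qquad M=\big\lfloor\min\{N/12,Z^{2-4/K}\}\big\rfloor,\qquad R=\lceil Z/\sqrt M\rceil.$$

For small $\varepsilon$ we have $Z\ge100$ and $M\ge1$. Since $R\ge Z^{2/K}$, we have $M\le R^{K-2}$. Moreover,

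$$R\sqrt M\le2Z,\qquad Z\sqrt M\le Q\le2Z^2.\tag{24}$$

Lemma 8 thus applies with $\beta=O(\log(1/\varepsilon))$, uniformly in $c_2$. Put

$$m=20\beta,\qquad h=\frac1{4HK\beta mR\sqrt M},\qquad n_0=\Big\lfloor\frac N{12M}\Big\rfloor.$$

Define

$$y(\theta)=H(\theta_1-1/K,\dots,\theta_{K-1}-1/K)^T,\qquad\tau_e(t)=H\Big(\frac{t+1}2-\frac1K\sum_ke_k\Big).$$

Then $\|y(\theta)\|_\infty\le H$, $|\tau_e|\le H$ on $[-1,1]$, and $e^Ty(\theta)=\tau_e(t_e(\theta))$. Let $f_{e,\alpha}=h\,G_{e,\alpha}\circ\tau_e$. If $\|\alpha\|_\infty\le m$, statement 1 of Lemma 8 gives $|f_{e,\alpha}'|\le7/(8K)$.

*Reduction.* Two players hold inputs $\alpha,\alpha'$ as in Lemma 2, and each controls one part of the network. They draw the $Y_j$ from shared randomness. If either finds that one of its functions violates $|f'|\le1/K$, they stop with an arbitrary answer. With probability at least $0.85$, the conclusions of Lemma 8 hold for all of $\alpha$, $\alpha'$ and $\alpha-\alpha'$. Assume this event.

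The players build one instance for each $\sigma\in\{1,-1\}$. For every $e\in\mathcal D$, the first installs $n_0$ groups from Lemma 7 with the function $\sigma f_{e,\alpha}$. The second installs $n_0$ groups with $-\sigma f_{e,\alpha'}$. Each uses $4n_0M\le N/3$ agents and leaves its other agents idle.

Let $\Gamma_1,\Gamma_2$ be the sums of their constants $\Gamma$. By Lemma 7 and linearity in $\alpha$, the quantity $U(x(\theta))-\Gamma_1-\Gamma_2$ is within $N\varepsilon$ of

$$4n_0\sum_{e\in\mathcal D}b(t_e(\theta))+\sigma h_0D_{\alpha-\alpha'}(y(\theta)),\qquad h_0=2n_0Mh\ge\frac{Nh}{12}.\tag{25}$$

The first term is nonnegative. Every $y$ with $\|y\|_\infty\le100K$ equals $y(\theta)$ for some $\theta\in\Delta$ whose entries are all at least $1/(2K)$. At such a $\theta$ we have $|t_e(\theta)|\le1-1/K$, because $v_1=1$ and $v_K=-1$. The first term therefore vanishes there. Statements 2 and 3 of Lemma 8 now give the following.

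- If $\|\alpha-\alpha'\|_\infty\le1$, then $U^*-\Gamma_1-\Gamma_2\ge-5\beta h_0-N\varepsilon$ for both signs $\sigma$.
- If $\|\alpha-\alpha'\|_\infty=m$, then $U^*-\Gamma_1-\Gamma_2\le-10\beta h_0+N\varepsilon$ for at least one sign.

By (24) and (25), $\beta h_0\ge N/(1920HK\beta Z)$. Fix $c_2$ small enough that

$$\beta h_0\ge(\kappa_K+1)N\varepsilon.\tag{26}$$

The players simulate the algorithm on both instances, exchanging only the bits that cross between the parts. They clip the outputs to $[-3,3]$. Each knows the weights of its own agents, so it can compute its part of $U(x)$ and subtract its constant. Sending this number to precision $N\varepsilon$ takes $O(\log(1/\varepsilon))$ bits, since $|f_{e,\alpha}|\le hmJ\le Q$.

By (23), one such message gives an estimate of $U^*-\Gamma_1-\Gamma_2$ with error at most $(2\kappa_K+1)N\varepsilon$, with probability at least $2/3$. The median of a constant number of independent runs raises this probability to $0.99$ for each sign. By (26), comparing the smaller of the two estimates with $-7.5\beta h_0$ decides the gap problem. The total error probability is at most $0.17$.

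*Counting bits.* By Lemma 2, the algorithm exchanges $\Omega(J/m^2)-O(\log(1/\varepsilon))$ bits. From (24),

$$J=\Omega(Z\sqrt M)=\Omega\big(\min\{Z\sqrt N,Z^{2-2/K}\}\big)=\Omega\big(T(N,\varepsilon)/\log^2(1/\varepsilon)\big).$$

Since $m=O(\log(1/\varepsilon))$ and $T(N,\varepsilon)\ge1/\varepsilon$, the stated bound follows for small $\varepsilon$. A cycle splits into two nearly equal arcs joined by at most four directed links, which gives the claim for cycles. ∎

**Remark 4:** For fixed $K$, $p$ and $\kappa\ge\kappa_K$, Theorems 1 and 2 determine the cost on cycles in both $N$ and $\varepsilon$, up to factors polylogarithmic in $N/\varepsilon$. It grows as $\sqrt N/\varepsilon$ until $N$ reaches $\varepsilon^{-(2-4/K)}$, and then saturates. By statement 2 of Theorem 1, finding one most preferred Pareto optimum costs essentially as much as approximating the whole Pareto set.

## V. Illustrative Examples

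The following examples are analytic and use $\varpi_i^k=1$.

### A. The Minimizer of the Total Index Can Be Dominated

Let $N=K=2$ and $d=0$, with

$$C_1^1=(s-1)^2+1,\quad C_1^2=(s+1)^2,\quad C_2^1=(s-1)^2,\quad C_2^2=(s+1)^2+1.$$

At $x=(t,-t)$, both network objectives equal $3+2t^2$, so $\mathcal P=\{0\}$. Formula (3) gives $\omega_1=(2/3,1/3)$ and $\omega_2=(1/3,2/3)$. For every $p$, the derivative of $U(t,-t)$ at zero is $-4/3$. Hence $x^\circ\ne0$, and $x^\circ$ is strictly worse in both network objectives than the limit in Theorem 1.

The loss has no uniform bound. For $P>1$, $\delta>0$ and $t_0=1/(P+1)$, take instead

$$C_1^1=C_2^2=P(s^2-t_0^2)+\delta,\qquad C_1^2=(s-1)^2,\qquad C_2^1=(s+1)^2.$$

Both network objectives are minimized at $t=t_0$, with value $\delta+(1-t_0)^2$, which is below one for small $\delta$. As $\delta\to0$, the weights on $C_1^1$ and $C_2^2$ vanish. The convex functions $U(t,-t)$ then converge locally uniformly to $2(t-1)^2$, so $x^\circ\to(1,-1)$. Both network objectives at $x^\circ$ tend to $P(1-t_0^2)\ge P-1/4$.

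### B. Nonglobal Local Minima

Take $K=2$ and a single group from Lemma 7. Let $f$ have two strict local minima of different depths in $(-1/2,1/2)$, where $b=0$. For small $\varepsilon$, the function $U(x(\theta))$ has a local minimum that is not global. Stationarity is thus insufficient for (5), even with four agents and smooth objectives.

### C. Dependence on the Number of Objectives

Table I compares the exponents of $1/\varepsilon$ in the per-link bounds that hold for all network sizes, ignoring polylogarithmic factors. The case $K=3$ corresponds to the economic, environmental and technical objectives in the microgrid model of [3].

**TABLE I. Exponent of $1/\varepsilon$**

| Number of objectives | 2 | 3 | 4 | 10 | $K$ |
|---|---|---|---|---|---|
| One solve per point of an $\varepsilon$-grid | 1 | 2 | 3 | 9 | $K-1$ |
| Theorems 1 and 2 | 1 | 4/3 | 3/2 | 9/5 | $2-2/K$ |

## VI. Conclusion

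For one resource and strongly convex objectives, labeled agents on a strongly connected digraph can approach the globally most preferred Pareto optima under any prescribed positive weighting. With spanning trees available and local computation free, $\min\{\sqrt N/\varepsilon,\varepsilon^{-(2-2/K)}\}$ bits per link suffice for fixed $K$, $p$ and conditioning, up to polylogarithmic factors. On cycles, for conditioning at least $\kappa_K$, this amount is also necessary up to such factors. Several resources, local capacity constraints and time-varying graphs are not treated here.
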